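\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\def\Tr{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\op}[2]{|#1\rangle\!\langle #2|}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Private reading capacities of read-only memory devices that are read many times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A read-only memory is written once, so every reading exposes the same codeword to an eavesdropper. We study the private reading capacity $P_r$ of a finite-dimensional wiretap memory cell with $q$ letters when a passive eavesdropper collects $r$ independent readings, each of which may be adaptive. We prove that
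$P_r\leq\log_2\kappa+[\ell\log_2(q/\kappa)+o(1)]/\log_2\log_2 r$.
Here $\kappa$ is the largest number of letters for which a single probe gives the eavesdropper identical states and the reader distinct states, and $\ell$ is a singularity degree that never exceeds the probe dimension. It follows that a positive rate survives arbitrarily many readings if and only if $\kappa\geq2$. The same condition decides whether the single-reading capacity with deterministic encoding is positive. For every $\ell$, every $\kappa$, and every proper multiple $q$ of $\kappa$, we construct an isometric cell that attains the bound, including the constant in its second term. When $\kappa=1$, these cells can be read privately at a small rate $R$ a number of times that is doubly exponential in $1/R$, whereas non-adaptive readers are limited to polynomially many readings. Finally, for an optical memory with distinct reflectivities below one and a bounded number of photons per probe, we prove that $P_r=\Theta(1/\log r)$.
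\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A read-only memory device is interrogated by letting a probe interact with each of its cells. Part of the probe returns to the reader, and part escapes to the surroundings. A cell storing the letter $x$ is therefore described by a quantum channel $\mc{M}^x_{B'\to BE}$, where $B'$ is the probe, $B$ returns to the reader Bob, and $E$ may be collected by an eavesdropper Eve. Das, B\"auml, and Wilde \cite{DBW} called such a family of channels a wiretap memory cell. They defined its private reading capacity as the largest rate at which an encoder Alice can store a message that Bob recovers and Eve does not.

The security condition of \cite{DBW} concerns a single reading, although repeated private access is mentioned there as a feature of read-only devices. In this work, we ask which memory cells have this feature, and at what rate.

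The question arises because Alice cannot encode afresh for each reading. Wiretap codes hide a message $k$ by selecting a codeword $x^n$ at random \cite{Wyner,CK,Dev}, and in a read-only memory that selection is made once. If one reading leaves Eve the state $\theta^{x^n}$, then after $r$ independent readings she holds
\begin{equation}\label{eq:frozen}
\sum_{x^n}p(x^n|k)\,\big(\theta^{x^n}\big)^{\otimes r}.
\end{equation}
Noise in her observations averages out as $r$ grows, while each reader must decode from his own reading. We denote the resulting capacity by $P_r$.

One kind of protection clearly lasts. Suppose that some probe gives Eve exactly the same state for $\kappa\geq 2$ letters and gives Bob $\kappa$ different states. A code over these letters can then be read any number of times. It is much less clear what happens in the absence of such a probe, because an adaptive reader can use what he has already learned to conceal what he does next.

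A classical example shows the mechanism. Let a block of cells all store the same bit $x$. At each cell Bob may peek, in which case he and Eve both see $x$, or he may learn nothing and show Eve a bit of his choice. Eve sees only the bit. Any probe that is independent of $x$ and informs Bob also informs Eve. Suppose, however, that Bob already knows $x$ with probability $p\leq 1/2$. If he knows it, he shows Eve $1-x$. With a further probability $p$ he peeks, and otherwise he shows her a random bit. Eve sees a uniform bit, independent of whether Bob now knows $x$, and he now knows it with probability $2p$. Thus a tiny initial leak can be turned into substantial knowledge with no further leak.

In this paper, we determine how efficient such amplification can be. Our results hold for finite-dimensional cells, a passive eavesdropper, and readings that are independent given the codeword. First, if the cell has $q$ letters and $\kappa$ is the largest number of letters admitting a probe of the lasting kind above, then
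\begin{equation}\label{eq:intro}
P_r\leq\log_2\kappa+\frac{\ell\log_2(q/\kappa)+o(1)}{\log_2\log_2 r}.
\end{equation}
The integer $\ell$ depends only on Eve's channels and is at most the probe dimension. Hence $\kappa\geq2$ is necessary and sufficient for a positive rate to survive arbitrarily many readings. Second, for all $\kappa$ and $\ell$ and all proper multiples $q$ of $\kappa$, some isometric cell satisfies \eqref{eq:intro} with equality. For non-adaptive readers, in contrast, the second term can always be replaced by an inverse power of $r$. Third, an optical memory that stores letters in distinct reflectivities below one, probed with a bounded number of photons, has $P_r=\Theta(1/\log r)$.

Reading a classical message from a sequence of quantum operations was considered in \cite{BRV,Pir,PLG}. The adaptive reading capacity was defined in \cite{DW}, and efficiently computable bounds on it were recently given in \cite{SHW}. Security against readers restricted to classical light was studied in \cite{Spe}. The bounds in \cite{DBW,DW,SHW} do not depend on the number of readings, and we know of no earlier treatment of $P_r$. In classical information theory, a receiver can create secrecy by jamming the eavesdropper \cite{LEP}, and adaptivity can enlarge the secrecy region of a two-way wiretap channel \cite{HC}. Those results concern a single transmission.

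Our protocols are closest to work on adaptive channel discrimination. Hasen\"ohrl and Wolf \cite{HW} characterized the pairs of channels that can be discriminated in an interaction-free way. Two semi-transparent objects cannot be \cite{MM}, whereas our optical protocol lets photons escape and equalizes their statistics. Separating two nearby states call by call is an idea of Duan, Feng, and Ying \cite{DFY}. Vence-Nogueira \cite{VN} used it to obtain doubly exponential decay of the discrimination error, by analyzing a tester who receives a weak hint and then removing the hint. We use that device as well, but the quantity we control is leakage, and our converse must cover block codes of positive rate. The converse combines the amortization argument of \cite{DW}, Sturm's error bound for semidefinite systems \cite{Sturm}, and a telescoping of entropies over sample sizes in the spirit of \cite{Mon,RT}.

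The paper is organized as follows. Section~\ref{sec:prelim} fixes notation and defines repeated private reading. Section~\ref{sec:converse} proves \eqref{eq:intro} and its consequences. Section~\ref{sec:tight} constructs the cells that attain it. Section~\ref{sec:optical} treats optical memories, and Section~\ref{sec:disc} concludes with open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{States, entropies, and estimation}

All systems are finite-dimensional, and logarithms have base two. We write $S(A|B)$ for conditional entropy, $I(A;B|C)$ for conditional mutual information, and $h_2$ for binary entropy. The trace distance of two states is $\frac12\norm{\rho-\sigma}_1$. In estimates, $C$ denotes a positive constant that depends only on the memory cell and may change from line to line. The same holds for constants implicit in asymptotic notation.

We use three standard facts. First, if $X$ is classical in both $\rho_{XA}$ and $\sigma_{XA}$, and their trace distance is at most $\epsilon\leq1$, then \cite{Win}
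\begin{equation}\label{eq:afw}
|S(X|A)_\rho-S(X|A)_\sigma|\leq\epsilon\log|X|+g(\epsilon),
\end{equation}
where $g(\epsilon)\coloneqq(1+\epsilon)\log(1+\epsilon)-\epsilon\log\epsilon\leq2$. Second, for a state $\rho$ and a projector $\Pi$, the gentle operator lemma \cite{Wbook} gives
\begin{equation}\label{eq:gentle}
\norm{\rho-\Pi\rho\Pi}_1\leq2\sqrt{1-\Tr\{\Pi\rho\}}.
\end{equation}
Third, applying a fixed informationally complete measurement to $s$ copies of $\rho$ and linearly inverting the observed frequencies gives a Hermitian estimate $\hat\rho$ with
\begin{equation}\label{eq:tomo}
\Ex\norm{\hat\rho-\rho}_1\leq C/\sqrt{s}.
\end{equation}
This holds because each frequency has variance at most $1/s$. Here $C$ depends only on the dimension.

\subsection{Protocol for repeated private reading}

A wiretap memory cell is a family of channels $\{\mc{M}^x_{B'\to BE}\}_{x\in\mc{X}}$. It is isometric if every $\mc{M}^x$ is an isometric channel. We set
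\begin{equation}
q\coloneqq|\mc{X}|,\qquad d\coloneqq\dim B',\qquad
\mc{B}^x\coloneqq\Tr_E\circ\,\mc{M}^x,\qquad
\mc{E}^x\coloneqq\Tr_B\circ\,\mc{M}^x .
\end{equation}

As in \cite{DBW}, a reading calls each of the $n$ cells once, in order. A strategy consists of a state $\lambda_1$ on $L_1B'_1$, channels $\mc{A}^i_{L_iB_i\to L_{i+1}B'_{i+1}}$, and a final measurement $\{\Lambda^k\}_k$ on $L_nB_n$. The systems $L_i$ are Bob's private memory and can be arbitrarily large. For a codeword $x^n$, his state before call $i$ is $\lambda_i^{x^n}$, where
\begin{equation}
\lambda_1^{x^n}\coloneqq\lambda_1,\qquad
\lambda^{x^n}_{i+1}\coloneqq(\mc{A}^i\circ\mc{B}^{x_i})(\lambda_i^{x^n}).
\end{equation}
Let $\sigma_i^{x^n}$ be the marginal of $\lambda_i^{x^n}$ on $B'_i$. We call the system $E^n$ produced by one reading Eve's \emph{record}, and we denote its state by $\theta^{x^n}$. Its marginal on $E_i$ is $\mc{E}^{x_i}(\sigma_i^{x^n})$. A strategy is non-adaptive if all probes are prepared, possibly in an entangled state, before the first call. In that case $\sigma_i^{x^n}$ does not depend on $x^n$.

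\begin{definition}[Repeated private reading]\label{def:protocol}
An $(n,K,\varepsilon,\delta)$ protocol for $r$ readings consists of an encoder $p(x^n|k)$, with $k\in\{1,\ldots,K\}$, and a strategy such that, for some state $\tau$,
\begin{align}
\frac1K\sum_{k,x^n}p(x^n|k)\Tr\{\Lambda^k\mc{B}^{x_n}(\lambda_n^{x^n})\}&\geq1-\varepsilon,\\
\frac1K\sum_k\frac12\Big\Vert\sum_{x^n}p(x^n|k)\big(\theta^{x^n}\big)^{\otimes r}-\tau\Big\Vert_1&\leq\delta .
\end{align}
The capacity $P_r$ is the supremum of the rates $R$ such that, for all $\varepsilon,\delta>0$ and all sufficiently large $n$, there is such a protocol with $K\geq2^{nR}$. Restricting to non-adaptive strategies defines $P_r^{\textnormal{n-a}}$.
\end{definition}

The sequence $P_r$ is non-increasing, and we write $P_\infty$ for its limit. Taking $r=1$ and a deterministic encoder gives \cite[Definition~10]{DBW}. We denote the corresponding capacity by $P^{\textnormal{det}}$.

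Our lower bounds come from strategies for a block of $N$ cells storing a random word $V$. Suppose that such a strategy gives Bob a classical outcome $\hat V$ and Eve a classical record. Applying it to many blocks creates a memoryless wiretap channel, and the wiretap coding theorem with strong secrecy \cite{Csi,Dev} gives
\begin{equation}\label{eq:block}
P_r\geq\frac1N\big[I(V;\hat V)-I(V;R_1\cdots R_r)\big],
\end{equation}
where the records $R_1,\ldots,R_r$ are independent given $V$. Suppose further that the law of a record depends only on an $m$-valued function of $V$ and is always within trace distance $r^{-2}$ of a fixed law. Then \eqref{eq:afw} gives
\begin{equation}\label{eq:smallleak}
I(V;R_1\cdots R_r)\leq r^{-1}\log m+g(1/r).
\end{equation}

\section{Converse bounds for repeated private reading}\label{sec:converse}

In this section, we define the two parameters in \eqref{eq:intro} and prove the bound. The idea is to follow $t$ independent readers at once. Whatever they learn about a letter from one call, beyond $\log\kappa$ bits, could have been extracted before that call from polynomially many more readers together with Eve's records. A letter has entropy at most $\log q$, so these excess gains have a bounded sum over all scales of $t$. The number of scales available is about $\ell^{-1}\log\log r$.

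\subsection{Silent number and depth of a memory cell}

\begin{definition}[Silent number]
The silent number $\kappa$ is the largest size of a set $\mc{Y}\subseteq\mc{X}$ for which there is a pure state $\psi_{LB'}$ such that the states $\mc{E}^x(\psi_{B'})$, $x\in\mc{Y}$, are all equal and the states $\mc{B}^x(\psi_{LB'})$, $x\in\mc{Y}$, are pairwise distinct.
\end{definition}

For nonempty $\mc{Y}\subseteq\mc{X}$ and a state $\sigma$ on $B'$, define
\begin{align}
\Delta_{\mc{Y}}(\sigma)&\coloneqq\max_{x,y\in\mc{Y}}\tfrac12\norm{\mc{E}^x(\sigma)-\mc{E}^y(\sigma)}_1,\\
\mathsf{H}_{\mc{Y}}&\coloneqq\operatorname{span}_{\mathbb{R}}\{(\mc{E}^x-\mc{E}^y)^\dag(O):x,y\in\mc{Y},\ O=O^\dag\}.
\end{align}
Then $\Delta_{\mc{Y}}(\sigma)=0$ exactly when $\sigma$ is orthogonal to $\mathsf{H}_{\mc{Y}}$. The next definition applies facial reduction \cite{BW} to these linear constraints.

\begin{definition}[Depth]
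A chain for $\mc{Y}$ is a sequence of projectors $I=\Pi_0,\Pi_1,\ldots,\Pi_j$ on $B'$ with the following property. For each $k\geq 1$ there is $H_k\in\mathsf{H}_{\mc{Y}}$ such that $\Pi_{k-1}H_k\Pi_{k-1}$ is nonzero and positive semi-definite, with support projector $\Pi_{k-1}-\Pi_k$. A chain is complete if it cannot be extended. Fix a shortest complete chain, with length $\ell_{\mc{Y}}$ and last projector $\Pi_{\mc{Y}}$. The depth of the cell is $\ell\coloneqq\max\{1,\max_{\mc{Y}}\ell_{\mc{Y}}\}$.
\end{definition}

The rank drops at each step, so $\ell\leq d$. The number $\ell_{\mc{Y}}$ is known as a singularity degree. Part (i) of the following lemma is a form of Sturm's error bound \cite{Sturm}, whose short proof we include.

\begin{lemma}\label{lem:face}
For every nonempty $\mc{Y}\subseteq\mc{X}$, the following statements hold.
\begin{enumerate}
\item[(i)] Every state $\sigma$ satisfies $\Tr\{(I-\Pi_{\mc{Y}})\sigma\}\leq C\Delta_{\mc{Y}}(\sigma)^{2^{1-\ell}}$.
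\item[(ii)] There is a map $f_{\mc{Y}}:\mc{X}\to\mc{X}$ taking at most $\kappa$ values such that, for each $x\in\mc{Y}$, the channels $\mc{B}^x$ and $\mc{B}^{f_{\mc{Y}}(x)}$ agree on operators supported on $\Pi_{\mc{Y}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta\coloneqq\Delta_{\mc{Y}}(\sigma)\leq1$ and $w_k\coloneqq\Tr\{(I-\Pi_k)\sigma\}$. Since $H_k\in\mathsf{H}_{\mc{Y}}$, we have $|\Tr\{H_k\sigma\}|\leq C\Delta$. Let $\mu_k>0$ be the least nonzero eigenvalue of $\Pi_{k-1}H_k\Pi_{k-1}$. By \eqref{eq:gentle},
\begin{equation}
\mu_k(w_k-w_{k-1})\leq\Tr\{H_k\Pi_{k-1}\sigma\Pi_{k-1}\}\leq C\Delta+2\norm{H_k}_\infty\sqrt{w_{k-1}} .
\end{equation}
Starting from $w_0=0$, induction gives $w_k\leq C\Delta^{2^{1-k}}$ for $k\geq1$. This proves (i).

If $\Pi_{\mc{Y}}=0$, any constant map satisfies (ii). Otherwise, completeness implies that the subspace $\Pi_{\mc{Y}}\mathsf{H}_{\mc{Y}}\Pi_{\mc{Y}}$ is disjoint from the compact convex set of states supported on $\Pi_{\mc{Y}}$. Strict separation gives a Hermitian operator on the range of $\Pi_{\mc{Y}}$ that is orthogonal to this subspace and positive on all these states. After normalization, it is a state $\sigma$ with support projector $\Pi_{\mc{Y}}$ and $\Delta_{\mc{Y}}(\sigma)=0$.

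Let $\psi$ purify $\sigma$. Then $\mc{B}^x(\psi)=\mc{B}^y(\psi)$ if and only if $\mc{B}^x$ and $\mc{B}^y$ agree on operators supported on $\Pi_{\mc{Y}}$. By the definition of $\kappa$, this equivalence relation has at most $\kappa$ classes in $\mc{Y}$. Let $f_{\mc{Y}}$ send each class to one of its members, and send letters outside $\mc{Y}$ to any of these representatives.
\end{proof}

\begin{remark}\label{rem:decide}
Lemma~\ref{lem:face} and its proof show that $\kappa\geq2$ if and only if, for some pair $x\neq y$, the channels $\mc{B}^x$ and $\mc{B}^y$ differ on operators supported on $\Pi_{\{x,y\}}$. They also show that any complete chain ends in the largest support of a state with $\Delta_{\{x,y\}}=0$, or in zero if there is no such state. The condition $\kappa\geq2$ can thus be decided with at most $d$ semi-definite feasibility problems per pair of letters.
\end{remark}

\subsection{Simulating a call to the memory}

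The next lemma says that $t$ parallel calls to a cell can be simulated without the cell. The simulation needs polynomially many copies of the probe and of Eve's output, together with $\log\kappa$ bits of advice.

\begin{lemma}\label{lem:sim}
There is a constant $C_1$, depending only on the cell, with the following property. Let $a,t,s$ be positive integers with $s\geq(a^3t)^{2^\ell}$. There is a measurement on $s$ copies of $B'E$, whose outcome is a nonempty set $\mc{Y}\subseteq\mc{X}$, such that for every letter $x$ and every state $\lambda_{LB'}$ with marginal $\sigma_{B'}$, the outcome obtained from $(\sigma\otimes\mc{E}^x(\sigma))^{\otimes s}$ satisfies
\begin{equation}\label{eq:sim}
\Ex\,\tfrac12\norm{\mc{B}^x(\lambda)^{\otimes t}-\mc{B}^{f_{\mc{Y}}(x)}(\lambda)^{\otimes t}}_1\leq C_1/a .
\end{equation}
If $\sigma$ is known in advance, it suffices to measure the copies of $E$.
\end{lemma}

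\begin{proof}
Let $\hat\sigma$ and $\hat\tau$ be the estimates in \eqref{eq:tomo} of $\sigma$ and $\tau\coloneqq\mc{E}^x(\sigma)$. If $\sigma$ is known, take $\hat\sigma=\sigma$. Output
\begin{equation}
\mc{Y}\coloneqq\{y:\norm{\mc{E}^y(\hat\sigma)-\hat\tau}_1\leq a/\sqrt{s}\},
\end{equation}
or output $\mc{X}$ if this set is empty. By Markov's inequality, the event $\norm{\hat\sigma-\sigma}_1+\norm{\hat\tau-\tau}_1\leq a/\sqrt s$ fails with probability at most $C/a$.

On this event, $x\in\mc{Y}$, and every $y\in\mc{Y}$ satisfies $\norm{\mc{E}^y(\sigma)-\tau}_1\leq2a/\sqrt s$. Hence $\Delta_{\mc{Y}}(\sigma)\leq2a/\sqrt s$, and Lemma~\ref{lem:face}(i) gives
\begin{equation}
w\coloneqq\Tr\{(I-\Pi_{\mc{Y}})\sigma\}\leq Ca\,s^{-2^{-\ell}}\leq\frac{C}{a^2t}.
\end{equation}
By \eqref{eq:gentle}, compressing $\lambda^{\otimes t}$ with $\Pi_{\mc{Y}}^{\otimes t}$ changes it by at most $2\sqrt{tw}\leq C/a$ in trace norm. By Lemma~\ref{lem:face}(ii), the two product channels in \eqref{eq:sim} agree on the compressed operator. Adding the failure probability proves \eqref{eq:sim}.
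\end{proof}

\subsection{Amortization over several readers}

Fix a protocol for $r$ readings. Let $K_A$ be the uniform message and $X^n$ the codeword. Let $F$ be a system produced from Eve's $r$ records by some channel, and let $\varphi_F^{x^n}$ be its state for the codeword $x^n$. For an integer $t\geq1$, introduce systems $Z_i$ and $W_i$ whose states, given $K_A=k$ and $X^n=x^n$, are
\begin{equation}\label{eq:ZW}
Z_i:\ \big(\lambda_i^{x^n}\big)^{\otimes t}\otimes\varphi_F^{x^n},\qquad\qquad
W_i:\ \mc{B}^{x_i}\big(\lambda_i^{x^n}\big)^{\otimes t}\otimes\varphi_F^{x^n}.
\end{equation}
These describe Eve's data together with $t$ additional, fictitious readers, just before and just after call $i$. Define the gain of that call as
\begin{equation}
\Gamma_i\coloneqq S(X_i|Z_i)-S(X_i|W_i).
\end{equation}
When $F$ consists of exactly $t\leq r$ of Eve's records, we write $Z_i^{(t)}$, $W_i^{(t)}$, and $\Gamma_i(t)$. The following lemma adapts the amortization argument of \cite{DW}.

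\begin{lemma}\label{lem:amort}
For every $(n,K,\varepsilon,\delta)$ protocol for $r$ readings and every choice of $t$ and $F$,
\begin{equation}
(1-\varepsilon-\delta)\log K-3\leq\sum_{i=1}^n\Gamma_i .
\end{equation}
\end{lemma}

\begin{proof}
Given $X_i$, the system $W_i$ is obtained from $Z_i$ by a channel. Thus $I(X^n;W_i|X_i)\leq I(X^n;Z_i|X_i)$, and the chain rule gives
\begin{equation}
I(X^n;W_i)-I(X^n;Z_i)\leq I(X_i;W_i)-I(X_i;Z_i)=\Gamma_i .
\end{equation}
Moreover, $I(X^n;Z_{i+1})\leq I(X^n;W_i)$ by data processing, and $I(X^n;Z_1)=I(X^n;F)$. Write $W_n=\mathsf{B}F$, where $\mathsf{B}$ comprises the final systems of the $t$ readers. Summing over $i$ gives
\begin{equation}
\sum_i\Gamma_i\geq I(X^n;\mathsf{B}|F)=I(K_AX^n;\mathsf{B}|F)\geq I(K_A;\mathsf{B}|F)\geq S(K_A|F)-S(K_A|\mathsf{B}).
\end{equation}
The equality holds because the states in \eqref{eq:ZW} depend only on $x^n$. The security condition and \eqref{eq:afw} imply $S(K_A|F)\geq(1-\delta)\log K-2$. Fano's inequality, applied to one reader, implies $S(K_A|\mathsf{B})\leq\varepsilon\log K+1$.
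\end{proof}

\subsection{Converse bound for adaptive readers}

\begin{theorem}\label{thm:converse}
Consider a finite-dimensional wiretap memory cell with $q$ letters, silent number $\kappa$, and depth $\ell$. There is a function $\xi(r)\to0$, depending only on the cell, such that for all sufficiently large $r$, every $(n,K,\varepsilon,\delta)$ protocol for $r$ readings satisfies
\begin{equation}\label{eq:finite}
(1-\varepsilon-\delta)\frac{\log K}{n}\leq\log\kappa+\frac{\ell\log(q/\kappa)+\xi(r)}{\log\log r}+\frac3n .
\end{equation}
In particular, \eqref{eq:intro} holds and $P_\infty\leq\log\kappa$.
\end{theorem}

\begin{proof}
Let $a\coloneqq\lceil\log r\rceil$, with $r$ large enough that $a\geq C_1$. Define
\begin{equation}
a_j\coloneqq2^ja,\qquad t_0\coloneqq1,\qquad s_j\coloneqq(a_j^3t_j)^{2^\ell},\qquad t_{j+1}\coloneqq2s_j\geq t_j+s_j .
\end{equation}
From $j$ to $j+1$, the quantity $2^{-\ell j}\log t_j$ increases by $2^{-\ell(j+1)}+3\cdot2^{-\ell j}\log a_j$. Summing these increments gives $\log t_j\leq(7+6\log a)2^{\ell j}$. Hence $t_J\leq r$ for
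\begin{equation}\label{eq:J}
J\coloneqq\Big\lfloor\frac1\ell\log\frac{\log r}{7+6\log a}\Big\rfloor=\frac{1-o(1)}{\ell}\log\log r .
\end{equation}
Put $\epsilon_j\coloneqq C_1/a_j$ and $e_j\coloneqq\epsilon_j\log q+g(\epsilon_j)$. Since $e_j\leq C\sqrt{\epsilon_j}$, we have $\sum_je_j\leq C/\sqrt a$.

Fix a position $i$ and an index $j<J$. Given the codeword, $Z_i^{(t_{j+1})}$ consists of $t_{j+1}$ independent copies of $\lambda_i^{x^n}\otimes\theta^{x^n}$. Keep $t_j$ of them, which form $Z_i^{(t_j)}$. Apply the measurement of Lemma~\ref{lem:sim}, with parameters $a_j,t_j,s_j$, to the systems $B'_iE_i$ of $s_j$ other copies. Call the outcome $\mc{Y}$, and let $Y\coloneqq f_{\mc{Y}}(X_i)$.

Let $\widetilde W$ be the result of applying $\mc{B}^Y$ to each of the $t_j$ retained probes. Given the codeword, $\mc{Y}$ is independent of the retained copies. By Lemma~\ref{lem:sim} and convexity, the states of $X_i\widetilde W$ and $X_iW_i^{(t_j)}$ are therefore within trace distance $\epsilon_j$. It follows that
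\begin{align}
S\big(X_i\big|Z_i^{(t_{j+1})}\big)&\leq S\big(X_i\big|Z_i^{(t_j)}\mc{Y}\big)\nonumber\\
&\leq S\big(X_i\big|Z_i^{(t_j)}\mc{Y}Y\big)+\log\kappa\nonumber\\
&\leq S(X_i|\widetilde W)+\log\kappa\nonumber\\
&\leq S\big(X_i\big|W_i^{(t_j)}\big)+\log\kappa+e_j .\label{eq:step}
\end{align}
The first and third inequalities are data processing. The second holds because $Y$ takes at most $\kappa$ values once $\mc{Y}$ is given. The last is \eqref{eq:afw}.

Now set $b_j\coloneqq\max\{0,S(X_i|Z_i^{(t_j)})-\log\kappa\}$, so that $0\leq b_j\leq\log(q/\kappa)$. The conditional entropy of a classical variable is non-negative, so \eqref{eq:step} implies $S(X_i|W_i^{(t_j)})\geq b_{j+1}-e_j$. Consequently,
\begin{equation}
\Gamma_i(t_j)\leq\log\kappa+b_j-b_{j+1}+e_j ,
\end{equation}
and the sum over scales telescopes:
\begin{equation}
\sum_{j=0}^{J-1}\Gamma_i(t_j)\leq J\log\kappa+\log(q/\kappa)+C/\sqrt a .
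\end{equation}
Average Lemma~\ref{lem:amort} over $t=t_0,\ldots,t_{J-1}$, insert this bound for each $i$, and use \eqref{eq:J}. This gives \eqref{eq:finite}.
\end{proof}

Theorem~\ref{thm:converse} identifies the cells that can be read indefinitely at a positive rate.

\begin{corollary}\label{cor:criterion}
For a finite-dimensional wiretap memory cell, the following are equivalent:
\begin{enumerate}
\item[(a)] $\kappa\geq2$;
\item[(b)] a positive rate is achievable with a deterministic encoder and identical, independent probes, in such a way that Eve's state is exactly independent of the message after any number of readings;
\item[(c)] $P^{\textnormal{det}}>0$;
\item[(d)] $P_\infty>0$.
\end{enumerate}
Moreover, $P^{\textnormal{det}}\leq P_\infty\leq\log\kappa$.
\end{corollary}

\begin{proof}
Assume (a), and take $\mc{Y}$ and $\psi$ from the definition of $\kappa$. The classical--quantum channel $x\mapsto\mc{B}^x(\psi)$ on $\mc{Y}$ is not constant, so its Holevo information is positive and is achieved by deterministic codes \cite{Hol,SW}. Every codeword in $\mc{Y}^n$ gives Eve the same record. This proves (b), which implies (c).

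For a deterministic encoder, the inequality $\norm{\theta^{\otimes r}-\tau^{\otimes r}}_1\leq r\norm{\theta-\tau}_1$ turns an $(n,K,\varepsilon,\delta)$ protocol for one reading into an $(n,K,\varepsilon,r\delta)$ protocol for $r$ readings. Thus $P^{\textnormal{det}}\leq P_\infty$, and (c) implies (d). Theorem~\ref{thm:converse} gives $P_\infty\leq\log\kappa$, so (d) implies (a).
\end{proof}

\begin{remark}
The private rate of the qudit erasure cell found in \cite{DBW} is achieved with a probe that gives Eve the same state for all letters. It therefore survives any number of readings. In general, however, the achievability part of \cite[Theorem~5]{DBW} requires randomized encoders, which the wiretap codes used in its proof supply. With deterministic encoding maps, the capacity vanishes whenever $\kappa=1$, even for adaptive readers.
\end{remark}

The first term in Theorem~\ref{thm:converse} has an exact operational meaning. Let $P_{s,r}$ be defined like $P_r$, except that the final systems of $s\leq r$ of the independent readings may be decoded jointly.

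\begin{corollary}\label{cor:pool}
Every finite-dimensional wiretap memory cell satisfies $\lim_{s\to\infty}\lim_{r\to\infty}P_{s,r}=\log\kappa$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:amort} holds for these protocols when $t\geq s$. The proof of Theorem~\ref{thm:converse}, started from $t_0=s$, then gives $\lim_rP_{s,r}\leq\log\kappa$. Conversely, the code in Corollary~\ref{cor:criterion}(b) achieves the Holevo information of the $\kappa$ states $\mc{B}^x(\psi)^{\otimes s}$ for every $r$. These states become perfectly distinguishable as $s\to\infty$, so this information tends to $\log\kappa$.
\end{proof}

\begin{remark}\label{rem:different}
The capacity bound \eqref{eq:intro} remains valid if the $r$ independent readers use different strategies, each with error at most $\varepsilon$. Consider the single strategy that picks one of them uniformly at random. In $r'=\lfloor r^{1/3}\rfloor$ runs of it, the choices are distinct except with probability at most $r^{-1/3}$. Eve can simulate distinct choices by sampling her records without replacement. We obtain an $(n,K,\varepsilon,\delta+r^{-1/3})$ protocol for $r'$ readings in the sense of Definition~\ref{def:protocol}, and $\log\log r'=\log\log r-O(1)$.
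\end{remark}

\subsection{Converse bound for non-adaptive readers}

\begin{proposition}\label{prop:na}
A finite-dimensional wiretap memory cell with silent number $\kappa$ and depth $\ell$ satisfies
\begin{equation}
P_r^{\textnormal{n-a}}\leq\log\kappa+O\big(r^{-2^{-\ell-2}}\big).
\end{equation}
\end{proposition}

\begin{proof}
The marginals $\sigma_i$ are known to Eve. For each $i$, she applies the measurement of Lemma~\ref{lem:sim} to her $r$ copies of $E_i$, with $t=1$, $s=r$, and $a=\lfloor r^{2^{-\ell}/3}\rfloor$. These measurements act on different systems. Let $F$ consist of their outcomes $\mc{Y}_1,\ldots,\mc{Y}_n$, and use Lemma~\ref{lem:amort} with $t=1$. Since $Z_i$ already contains $\mc{Y}_i$, the last three inequalities of \eqref{eq:step} give
\begin{equation}
\Gamma_i\leq\log\kappa+(C_1/a)\log q+g(C_1/a)=\log\kappa+O(a^{-1}\log a).
\end{equation}
The last term is $O(r^{-2^{-\ell-2}})$, which proves the claim.
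\end{proof}

\section{Isometric memory cells that attain the bound}\label{sec:tight}

We now show that neither the double logarithm nor its coefficient can be improved in terms of $q$, $\kappa$, and $\ell$. In the classical example of the Introduction, each call doubles Bob's advantage. In the cells below, interference raises his advantage to the power $2^{-\ell}$, up to a constant factor.

\begin{theorem}\label{thm:tight}
For all integers $\kappa\geq1$, $m\geq2$, and $\ell\geq1$, there is an isometric wiretap memory cell with $q=\kappa m$ letters, probe dimension $m(\ell+1)$, silent number $\kappa$, and depth $\ell$, such that
\begin{equation}
P_r=\log\kappa+\frac{\ell\log m+o(1)}{\log\log r}.
\end{equation}
\end{theorem}

\subsection{Construction of the memory cell}

Let $B'=TQ$, where $T$ has basis $\ket0,\ldots,\ket{m-1}$ and $Q$ has basis $\ket0,\ldots,\ket\ell$. For $x,y\in\{0,\ldots,m-1\}$, put $c_{xy}\coloneqq\delta_{xy}-1/m$. These numbers satisfy
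\begin{equation}\label{eq:c}
\sum_yc_{xy}=0,\qquad\sum_yc_{ey}c_{yx}=c_{ex}.
\end{equation}
Define operators of norm one on $Q$ by
\begin{equation}
H_1\coloneqq\op11,\qquad H_k\coloneqq\op kk-\tfrac12\big(\op{0}{k-1}+\op{k-1}{0}\big)\quad(2\leq k\leq\ell).
\end{equation}
Eve's symbols are the $\ell m$ pairs $f=(k,e)$, with $1\leq k\leq\ell$ and $0\leq e<m$. For each $x$, the operators
\begin{equation}
F^x_{k,e}\coloneqq\frac1{\ell m}\Big[I+\frac12c_{ex}H_k-\frac12\delta_{k1}\sum_yc_{ey}\op yy_T\Big]
\end{equation}
are positive semi-definite and sum to the identity.

Let $\Pi\coloneqq I_T\otimes\op00_Q$. Since $\Pi H_k\Pi=0$, the operator $\Pi F^x_f\Pi$ does not depend on $x$. The polar decomposition gives unitaries $V^x_f$ with $(F^x_f)^{1/2}\Pi=V^x_f(\Pi F^x_f\Pi)^{1/2}$. Set $A^x_f\coloneqq(V^x_f)^\dag(F^x_f)^{1/2}$. Then $(A^x_f)^\dag A^x_f=F^x_f$, and $A^x_f\Pi$ does not depend on $x$.

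Let $D^x$ be the isometry that acts trivially on $T$ and appends an $m$-dimensional register to $Q$ as follows:
\begin{equation}
D^x\ket k\coloneqq\ket{k,0}\quad(k<\ell),\qquad D^x\ket\ell\coloneqq\ket{\ell,x}.
\end{equation}
The letters of the cell are pairs $(z,x)$ with $1\leq z\leq\kappa$, and the corresponding isometries are
\begin{equation}\label{eq:cell}
U^{z,x}\ket\psi\coloneqq\ket z\otimes\frac1{\sqrt2}\sum_f\Big(\frac{D^x\ket\psi}{\sqrt{\ell m}}\oplus A^x_f\ket\psi\Big)\otimes\ket f\otimes\ket f_E .
\end{equation}
Bob receives everything except $E$. He holds a copy of $f$, so Eve's output is classical. On input $\sigma$, it equals $f$ with probability $\frac12[(\ell m)^{-1}+\Tr\{F^x_f\sigma\}]$.

\begin{lemma}\label{lem:params}
The cell in \eqref{eq:cell} has silent number $\kappa$ and depth at most $\ell$.
\end{lemma}

\begin{proof}
If all letters in $\mc{Y}$ have the same $x$, then $\mathsf{H}_{\mc{Y}}=0$ and $|\mc{Y}|\leq\kappa$. The full set of $\kappa$ such letters gives Bob orthogonal states, so the silent number is at least $\kappa$.

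Otherwise, $\mathsf{H}_{\mc{Y}}=\operatorname{span}\{H_1,\ldots,H_\ell\}$, because $F^x_{k,e}-F^y_{k,e}=(\delta_{ex}-\delta_{ey})H_k/(2\ell m)$. The projectors $\Pi_k\coloneqq I-\sum_{j=1}^k\op jj_Q$ satisfy $\Pi_{k-1}H_k\Pi_{k-1}=\op kk_Q$. They form a chain of length $\ell$ that ends in $\Pi$, and it is complete because $\Pi H_k\Pi=0$ for all $k$. A state with $\Delta_{\mc{Y}}=0$ is thus supported on $\Pi$. Since $U^{z,x}\Pi$ does not depend on $x$, such a probe gives Bob at most $\kappa$ distinct states.
\end{proof}

\subsection{Adaptive reading protocol}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Alice writes the same $x$ in every cell of a block, and she chooses the letters $z$ of the block independently. Call a classical random variable a \emph{guess of bias $b$} if it equals $y$ with probability $1/m+b\,c_{yx}$. Equivalently, it equals $x$ with probability $b$ and is uniform otherwise. Bob can lower the bias of a guess without knowing $x$, by sometimes replacing it with a uniform value.

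We first describe one call. For $0<u\leq1/2$, define
\begin{equation}
\ket{\phi_u}\coloneqq\alpha\Big(\ket0+\sum_{k=1}^\ell u^{2^{\ell-k}}\ket k\Big),
\end{equation}
where the normalization constant obeys $1/2\leq\alpha^2\leq1$. In this state,
\begin{equation}
\langle H_1\rangle=\alpha^2u^{2^\ell}\eqqcolon w(u),\qquad\langle H_k\rangle=0\quad(k\geq2).
\end{equation}
Bob puts $\ket{\phi_u}$ in $Q$ and a guess of bias $b$ in $T$. By \eqref{eq:c}, the resulting input $\sigma$ satisfies
\begin{equation}
\Tr\{F^x_{k,e}\sigma\}=\frac1{\ell m}\Big[1+\frac12\delta_{k1}\big(w(u)-b\big)c_{ex}\Big].
\end{equation}

After the call, Bob measures which direct summand of \eqref{eq:cell} he holds. In the second summand, he draws a new guess uniformly. In the first, he obtains his new guess from the measurement
\begin{equation}
\Lambda_y\coloneqq\frac1m\Big[I+\sum_vc_{yv}\big(\op{0,0}{\ell,v}+\op{\ell,v}{0,0}\big)\Big].
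\end{equation}
This is a POVM because $\sum_vc_{yv}^2<1$ and $\sum_yc_{yv}=0$. On $D^x\ket{\phi_u}$, it gives $y$ with probability $(1+2\alpha^2u\,c_{yx})/m$. In the first summand Eve's symbol is uniform and independent of this outcome. The joint law of her symbol and the new guess is therefore
\begin{equation}\label{eq:joint}
\Pr[(k,e),y]=\frac1{\ell m^2}\Big[1+\alpha^2u\,c_{yx}+\frac14\delta_{k1}\big(w(u)-b\big)c_{ex}\Big].
\end{equation}
The new guess has bias $\alpha^2u/m\geq u/(2m)$, whatever the value of the old guess. If $b=w(u)$, then Eve's symbol is uniform and independent of the new guess.

We now iterate. Let
\begin{equation}
N_1\coloneqq\big\lceil\ell^{-1}\log(2\log r)\big\rceil,\qquad N\coloneqq N_1+\big\lceil\sqrt{N_1}\,\big\rceil,\qquad u_j\coloneqq\frac1{2m}\,2^{-2^{\ell(N_1-j)}}.
\end{equation}
Bob uses the parameter $u_j$ in call $j=0,\ldots,N-1$. Since $2^\ell\geq2$,
\begin{equation}
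w(u_{j+1})\leq u_{j+1}^{2^\ell}\leq\frac{u_j}{2m}.
\end{equation}
He can therefore lower a copy of the guess from call $j$ to bias exactly $w(u_{j+1})$, and use it in call $j+1$. In call $0$ he uses a uniform guess.

To bound the leakage, imagine first that Bob is handed a guess of bias $w(u_0)$ for call $0$. Fix $x$. By \eqref{eq:joint} and induction, the guess entering each call has the required bias and is independent of Eve's earlier symbols. Her whole record is then uniform. The actual protocol differs only in the law of the initial guess, and by trace distance at most $w(u_0)\leq u_0\leq r^{-2}$. Thus her actual record is within $r^{-2}$ of uniform for every $x$. It does not depend on the letters $z$, so \eqref{eq:smallleak} applies.

For reliability, note that the guesses produced by the calls are independent given $x$. For $j\geq N_1$ we have $u_j\geq1/(4m)$, so these guesses have bias at least $1/(8m^2)$. Their number tends to infinity with $r$, and a plurality vote among them recovers $x$ with probability $1-o(1)$. Bob also reads every $z$ exactly. With uniform letters, \eqref{eq:block} and Fano's inequality give
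\begin{equation}
P_r\geq\frac{N\log\kappa+\log m-o(1)}{N}=\log\kappa+\frac{\ell\log m-o(1)}{\log\log r}.
\end{equation}

Theorem~\ref{thm:converse} and Lemma~\ref{lem:params} give the matching upper bound. The depth is exactly $\ell$, since a smaller depth would make Theorem~\ref{thm:converse} contradict this lower bound.
\end{proof}

Solving for the number of readings shows how much adaptivity can gain.

\begin{corollary}
For the cell in \eqref{eq:cell} with $\kappa=1$, the largest $r$ such that $P_r\geq R$ is
\begin{equation}
2^{2^{(\ell\log m+o(1))/R}}\qquad\text{as }R\to0 .
\end{equation}
For the same cell, $P_r^{\textnormal{n-a}}\geq R$ requires $r=O(R^{-2^{\ell+2}})$.
\end{corollary}

\section{Application to optical memory cells}\label{sec:optical}

In the optical model of \cite{Pir}, a letter is stored in the reflectivity $\eta_x$ of a beam splitter. We take the second input of the beam splitter to be the vacuum, give Eve the light that is not reflected, and allow at most $\nu$ photons per probe. The cell consists of the isometries
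\begin{equation}\label{eq:optical}
U^x\ket k\coloneqq\sum_{j=0}^k\sqrt{\tbinom kj\eta_x^j(1-\eta_x)^{k-j}}\;\ket j_B\ket{k-j}_E,\qquad0\leq k\leq\nu .
\end{equation}
For $\nu=1$, Bob's channels are amplitude damping channels.

\begin{theorem}\label{thm:optical}
Fix $\nu\geq1$ and $q\geq2$ distinct reflectivities $\eta_x\in[0,1)$. As $r\to\infty$, the cell in \eqref{eq:optical} satisfies
\begin{equation}
P_r=\Theta(1/\log r),\qquad P_r^{\textnormal{n-a}}=O(r^{-1/8}).
\end{equation}
\end{theorem}

The number operator $\hat n$ obeys $(\mc{E}^x-\mc{E}^y)^\dag(\hat n)=(\eta_y-\eta_x)\hat n$, and all letters act identically on the vacuum. Hence $\kappa=\ell=1$, and the non-adaptive bound follows from Proposition~\ref{prop:na}. We prove the two bounds on $P_r$ in turn.

\subsection{Converse bound}

For this cell, we can apply Lemma~\ref{lem:amort} at every dyadic value of $t$. The gain is small when the $t$ probes are almost surely empty. It is also small when they contain many photons, because the letter can then be inferred from the fraction of light that Eve receives.

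\medskip
\begin{proof}[Proof of the upper bound]
Fix $i$ and $t\leq r$, and identify $B'_i$ with $B_i$. Let $\zeta$ and $\omega$ be the states of $X_iZ_i^{(t)}$ and $X_iW_i^{(t)}$. Let $\Pi$ project onto the vacuum of all $t$ probe modes, and put $\Pi^\perp\coloneqq I-\Pi$. For a given codeword, let $\bar n$ be the mean photon number of $\sigma_i^{x^n}$, and let $v$ be the vacuum probability of $\mc{B}^{x_i}(\sigma_i^{x^n})$. Neither depends on $t$.

Extend the conditional entropy of $X_i$ homogeneously to positive semi-definite operators that are classical on $X_i$, and call the extension $\widetilde S$. It is non-negative and, by concavity, superadditive. It is therefore monotone in the operator order. By data processing,
\begin{equation}\label{eq:pinch1}
\widetilde S(\zeta)\leq\widetilde S(\Pi\zeta\Pi)+\widetilde S(\Pi^\perp\zeta\Pi^\perp).
\end{equation}

To bound $\widetilde S(\omega)$ from below, let a uniform bit $G$ decide whether the unitary $\Pi-\Pi^\perp$ is applied to $W_i^{(t)}$, and call the result $W'$. Then
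\begin{equation}\label{eq:pinch2}
\widetilde S(\Pi\omega\Pi)+\widetilde S(\Pi^\perp\omega\Pi^\perp)-\widetilde S(\omega)=I(X_i;G|W')\leq I(G;W'|X^n)\leq\Ex\,h_2(v^t).
\end{equation}
The first inequality uses the independence of $G$ and $X^n$. For the second, purify the state for a fixed codeword. The two resulting pure states have an average with eigenvalues $v^t$ and $1-v^t$.

The Kraus operator $\eta_x^{\hat n/2}$, which describes no loss, fixes the vacuum. Hence $\Pi\omega\Pi\geq\Pi\zeta\Pi$. Combining this with \eqref{eq:pinch1} and \eqref{eq:pinch2} gives
\begin{equation}\label{eq:optgain}
\Gamma_i(t)\leq\Ex\,h_2(v^t)+\widetilde S(\Pi^\perp\zeta\Pi^\perp).
\end{equation}

To bound the last term, measure the total photon number $M$ of the $t$ copies of $B'_i$ and the total photon number $M'$ of the $t$ copies of $E_i$. When $M\geq1$, let $Y$ be a letter for which $1-\eta_Y$ is closest to $M'/M$. Consider the distribution that gives weight $1/(qM)$ to each letter other than $Y$ and the remaining weight to $Y$. By concavity of the logarithm, that remaining weight is at least $q^{-1/M}$. Entropy is at most cross entropy, so
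\begin{equation}\label{eq:cross}
\widetilde S(\Pi^\perp\zeta\Pi^\perp)\leq\Ex\,\Xi,\qquad
\Xi\coloneqq\begin{cases}M^{-1}\log q+\mathbf{1}[Y\neq X_i]\log(qM),&M\geq1,\\0,&M=0.\end{cases}
\end{equation}

Fix the codeword and put $\mu\coloneqq t\bar n$. The counts $M$ and $M'$ have means $\mu$ and $(1-\eta_{x_i})\mu$, and each has variance at most $\nu\mu$. Since $\Xi\leq CM$, we have $\Ex[\Xi|x^n]\leq C\mu$.

For $\mu\geq1$ there is a better bound. Choose $0<c\leq1/2$ such that $8c$ is smaller than every gap between reflectivities. By Chebyshev's inequality, both counts are within $c\mu$ of their means except with probability $C/\mu$. When they are, $|M'/M-(1-\eta_{x_i})|\leq4c$, so $Y=x_i$ and $\Xi\leq C/\mu$. On the exceptional event, use $\Xi\leq CM^{1/4}$. By the Cauchy--Schwarz inequality, this event contributes at most $C\mu^{-1/2}(\Ex\sqrt M)^{1/2}\leq C\mu^{-1/4}$. Altogether,
\begin{equation}
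\Gamma_i(t)\leq\Ex\Big[h_2(v^t)+C\min\big\{t\bar n,(t\bar n)^{-1/4}\big\}\Big].
\end{equation}

The inequality $h_2(p)\leq2\sqrt{p(1-p)}$ gives $h_2(e^{-y})\leq2\min\{y^{1/2},y^{-1/2}\}$. For each codeword, both terms in the bracket thus have sums over $t=1,2,4,\ldots$ that are bounded by a constant independent of $v$ and $\bar n$. Hence $\sum_{j:2^j\leq r}\Gamma_i(2^j)\leq C$. Averaging Lemma~\ref{lem:amort} over these values of $t$ gives $P_r\leq C/\log r$.
\end{proof}

\subsection{Achievable rate}

The matching protocol uses one memory qubit and at most one photon per call.

\medskip
\begin{proof}[Proof of the lower bound]
Choose two letters, labeled $0$ and $1$, with $\eta_x=\cos^2\vartheta_x$ and $0<\vartheta_1<\vartheta_0\leq\pi/2$. Alice writes the same uniform bit $x$ throughout a block.

Suppose that Bob's qubit is in the state $\cos\phi_x\ket0+\sin\phi_x\ket1$. He coherently sends one photon if the qubit is $\ket1$, and the vacuum otherwise. He then undoes this controlled operation on the returning mode and measures the mode, which tells him whether the photon was lost. Loss has probability $\sin^2\vartheta_x\sin^2\phi_x$, and Eve's output is the classical indicator of this event. After a loss, Bob sends the vacuum for the rest of the block. If there is no loss, the angle of his qubit becomes $\arctan(\cos\vartheta_x\tan\phi_x)$.

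In the first call, Bob takes $\phi_0=\phi_1=1/r$. Loss has probability at most $r^{-2}$. Otherwise, the two possible states acquire a known gap $\beta\coloneqq\phi_1-\phi_0=\Theta(1/r)$, with $\beta>0$. Before each later call, he rotates the qubit, which preserves the gap, so that
\begin{equation}
\tan\phi_0=\frac{\sin\vartheta_1\sin\beta}{\sin\vartheta_0-\sin\vartheta_1\cos\beta}.
\end{equation}
This choice gives $\sin\vartheta_0\sin\phi_0=\sin\vartheta_1\sin\phi_1$. The loss probability is then the same for both letters, and it is $O(\beta^2)$. The gap after a call without loss is a smooth function of $\beta$ near zero. It vanishes at zero and has derivative
\begin{equation}
\gamma\coloneqq\frac{\sin(\vartheta_0-\vartheta_1)}{\sin\vartheta_0-\sin\vartheta_1}=\frac{\cos\frac{\vartheta_0-\vartheta_1}2}{\cos\frac{\vartheta_0+\vartheta_1}2}>1
\end{equation}
there.

Choose $\beta_*>0$, independent of $r$, such that $2\gamma\beta_*\leq\pi/2$ and such that each call multiplies any gap $\beta\leq\beta_*$ by a factor between $(1+\gamma)/2$ and $2\gamma$. The block ends when the gap would first exceed $\beta_*$, which takes $N=O(\log r)$ calls. The gaps grow geometrically, so the total probability of loss is at most $r^{-2}+C\beta_*^2$. By decreasing $\beta_*$, we make this at most $1/2$ for large $r$.

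If no photon was lost, Bob applies the symmetric Helstrom measurement to the two possible states. Otherwise, he guesses at random. For each $x$, he is correct with probability at least $\frac12+\frac14\sin\beta_*$. His information is thus bounded below by a positive constant.

Given the outcome of the first call, the law of Eve's record does not depend on $x$. The two unconditional laws therefore differ by at most $r^{-2}$. Equations \eqref{eq:block} and \eqref{eq:smallleak} now give $P_r=\Omega(1/\log r)$.
\end{proof}

\section{Discussion}\label{sec:disc}

In this work, we studied private reading when the same codeword is read independently many times in front of a passive eavesdropper. For finite-dimensional cells, a positive rate survives indefinitely exactly when some probe distinguishes two letters for the reader and leaves the eavesdropper identical states. Without such a probe, adaptive readers can still amplify a small initial leak. We bounded the resulting rate by $(\ell\log q+o(1))/\log\log r$ and constructed isometric cells that attain this bound. For lossy optical cells with a photon cutoff, we found the order $1/\log r$.

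Several questions remain open. When $\kappa\geq2$, we have shown that $0<P_\infty\leq\log\kappa$, but we have not determined $P_\infty$ for every cell. Our extremal cells use interference, and the classical example in the Introduction gives only a rate of order $1/\log r$. We do not know whether a classical cell with $\kappa=1$ can do better. For optical memories, it would be interesting to replace the photon cutoff with a mean energy constraint. Our amplification protocols also rely on exact cancellations, so their performance with imperfectly known cell parameters deserves study. Finally, readers who share secret randomness or entanglement can correlate their probes, and our converse does not cover that setting.

\end{document}
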